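\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\definecolor{dn}{HTML}{33A02C}
\definecolor{up}{HTML}{1F78B4}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ed}{\varepsilon^{\downarrow}}
\newcommand{\eu}{\varepsilon^{\uparrow}}
\newcommand{\rcw}{\varrho_{\mathrm{cw}}}
\newcommand{\rnw}{\varrho_{\mathrm{nw}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tg}{$\mathcal{TG}$}
\newcommand{\ir}{$\mathcal{IR}$}

\title{A Product Law for Rounding Errors in Multigrid Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative refinement with a multigrid inner solver is known to converge when $\kappa^{1/2}\varepsilon$ is small, where $\kappa$ is the condition number and $\varepsilon$ is the unit roundoff of the cycle. We show that this condition is one case of a product law. Let $\ed$ and $\eu$ be the roundoffs before and after the coarse-grid solve, and let the outer loop be exact. For every convergent symmetric cycle, worst-case rounding causes divergence once $\ed\eu$ times the diagonally scaled condition number is large. Conversely, under assumptions that hold for fully regular finite element problems, small $\kappa\ed\eu$ is sufficient. For the two-grid cycle with an exact coarse solve, each roundoff need only be below a constant in addition. For symmetric $V$-cycles, each must be below a multiple of $\kappa^{-\theta}$, where $\theta>0$ can be arbitrarily small if enough Richardson sweeps are used.

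The theory also shows that post-relaxation has a price. In a symmetric cycle, the matrix entries need $\frac12\log_2\kappa-O(1)$ bits in the worst case. With no post-relaxation, enough pre-relaxation sweeps, and accurate interpolation of corrections, far fewer bits suffice for relaxation, residuals, and restriction. For the five-point Laplacian, $\theta\log_2\kappa+O(1)$ bits suffice. For periodic $C^1$ spline discretizations of smooth second-order problems, a fixed number suffices on the finest grid, with one more bit on each coarser grid.
\end{abstract}

\section{Introduction and Notation}

We seek the precision that a multigrid cycle needs when it is applied, with a zero initial guess, to
\begin{equation}
Ay=r,
\label{ayr}
\end{equation}
where $A\in\R^{n\times n}$ is sparse and symmetric positive definite, with condition number $\kappa$. The cycle is the inner solver of iterative refinement (\ir) for $Ax=b$. Each \ir{} step forms $r=Ax-b$, computes $y$ by one cycle, and replaces $x$ by $x-y$.

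McCormick, Benzaken, and Tamstorf \cite{MBT,TBM} proved that the $V(1,0)$-cycle contracts in energy when its unit roundoff satisfies $\kappa^{1/2}\varepsilon\ll1$. McCormick and Tamstorf \cite{MT} obtained the same condition for the two-grid cycle with post-relaxation, with general $V(\mu,\nu)$-cycles in view. This condition is the basis of progressive precision, in which the cycle uses about $\frac12\log_2\kappa$ bits on each level; see also \cite{KMT}. Later work assigns a separate precision to the smoother \cite{Vacek}, or reorganizes the solver around a compressed multilevel representation \cite{Bauer}. Rounding a vector can change its energy norm by a relative amount $\kappa^{1/2}\varepsilon$ \cite{MBT}, so the condition is natural for contraction in energy. An iteration can converge without contracting in energy, however. We therefore ask which steps of the standard cycle need these bits for convergence.

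The answer involves the two legs of the cycle separately. Let $\ed$ be the unit roundoff of the \emph{downward leg}: pre-relaxation, residual, and restriction. Let $\eu$ be that of the \emph{upward leg}: interpolation, correction, and post-relaxation. A downward error can be smooth, in which case the coarse-grid solve amplifies it by $\kappa$. The resulting correction is large but has a modest residual, and the next cycle removes it. It becomes harmful when the upward leg rounds it and so creates a large oscillatory error. One trip around this loop multiplies the residual by $\kappa\ed\eu$. We prove the following.

\begin{itemize}
\item For the two-grid cycle of \cite{MT} with an exact coarse solve, convergence is governed by
\[
\kappa\ed\eu+\zeta(\ed+\eu),
\]
where $\zeta^2$ is the constant in the approximation property (Theorem~\ref{thm:tg}). Smallness of this quantity is sufficient. It is also necessary, up to a constant, in the normwise model of \cite{MT} if relaxation is boundedly invertible. No regularity is assumed.

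\item For symmetric cycles, the product term cannot be avoided even under componentwise rounding (Theorem~\ref{thm:lower}). For fully regular hierarchies and sufficiently many Richardson sweeps, the $V(\mu,\mu)$-cycle attains this bound. The two legs need $\log_2\kappa+O(1)$ bits between them, and these can be divided in any fixed ratio (Theorem~\ref{thm:sym}).

\item A symmetric cycle uses $A$ on both legs. Rounding the entries of $A$ alone can make it diverge when $\kappa^{1/2}\varepsilon$ is large (Theorem~\ref{thm:matrix}). A $V(\mu,0)$-cycle uses $A$ only on the downward leg. For sufficiently large $\mu$, and with an accurate upward leg, its downward leg can use $\ed\simeq\kappa^{-\theta}$ with any $\theta>0$ for the five-point Laplacian, and a fixed finest-grid precision for periodic $C^1$ splines. Some $\theta<\frac12$ works in both cases already for $\mu=1$ (Theorem~\ref{thm:one}).
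\end{itemize}
The required number of sweeps never depends on the number of levels. The cycle is the standard one, and only the assignment of precisions changes.

The closest precedent for this asymmetry that we know of is due to Ainsworth and Glusa \cite{AG1,AG2}. They found that two-grid cycles and $W$-cycles tolerate random faults if interpolation is protected. Our errors are worst-case, and both legs are inexact. We use the smoothing and approximation properties of \cite{BH,Hackbusch}, the small-gain argument of control theory \cite{Zames}, Bang's choice of signs \cite{Bang}, and multilevel norm estimates of the kind found in \cite{Oswald,Xu}. For exact-arithmetic convergence in norms other than energy, see \cite{BD,Hackbusch,Lp}.

Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_A=\|A^{1/2}\cdot\|$ is the energy norm. Absolute values and inequalities between vectors are componentwise. The symbol $\preceq$ is the semidefinite order, and $\simeq$ means equality up to constant factors. We write
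\[
H=\operatorname{diag}(A),\qquad \hat\kappa=\|H^{1/2}A^{-1}H^{1/2}\|.
\]
Up to a factor bounded by the number of nonzeros per row, $\hat\kappa$ is the condition number of $H^{-1/2}AH^{-1/2}$.

Section~\ref{models} gives the rounding models, and Section~\ref{cycles} describes the cycles. Section~\ref{twogrid} treats two grids, Section~\ref{lower} proves lower bounds for symmetric cycles, and Section~\ref{vtheory} treats $V$-cycles. Section~\ref{conclusion} concludes.

\section{Rounding-Error Models}
\label{models}

In the \emph{componentwise model} \cite[Chapter~2]{Higham}, each scalar operation in $\varepsilon$-precision multiplies its exact result by $1+\delta$, where $|\delta|\le\varepsilon\le1$. The same holds for each conversion of a vector or matrix entry to that precision. Overflow and underflow are excluded.

The \emph{normwise model} is the one used in \cite{MT}. If $w$ is the exact result of a conversion or of a sum of two vectors, then
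\begin{equation}
\operatorname{fl}(w)=w+\delta,\qquad\|\delta\|\le\varepsilon\|w\|.
\label{quant}
\end{equation}
If $G$ is a system, transfer, or relaxation matrix, then
\begin{equation}
\operatorname{fl}(v-Gw)=v-Gw+\delta,\qquad\|\delta\|\le\alpha\varepsilon(\|v\|+\|G\|\,\|w\|),
\label{res}
\end{equation}
and likewise for $Gw$ alone. Suppose that $G$ has at most $m$ nonzeros in each row and column. Then $\||G|\|\le m^{1/2}\|G\|$, so the componentwise model implies (\ref{res}) with $\alpha$ depending only on $m$. This includes the effect of storing $G$ in $\varepsilon$-precision. For other relaxation matrices, (\ref{res}) is an assumption.

To isolate the cycle, we take the \ir{} residual and update to be exact. The error $e=x-A^{-1}b$ then satisfies $r=Ae$, and one step replaces $e$ by $e-y$. The \emph{worst-case convergence factor} is
\[
\limsup_{k\to\infty}\ \sup\left(\|e_k\|/\|e_0\|\right)^{1/k},
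\]
where the supremum is over $e_0\ne0$ and all rounding errors that the model allows. It does not depend on the norm. We denote it by $\rcw$ in the componentwise model and by $\rnw$ in the normwise model. For sparse relaxation matrices, $\rcw\le\rnw$.

\section{Two-Grid and $V$-Cycles}
\label{cycles}

The levels are $j=0,\dots,L$, with $A_L=A$, full-rank interpolation matrices $P_j$, and Galerkin matrices $A_{j-1}=P_j^tA_jP_j$. Algorithm~\ref{alg} shows the cycle. On level $j$, green steps use $\ed_j$-precision and blue steps use $\eu_j$-precision. We abbreviate $\ed=\ed_L$ and $\eu=\eu_L$. The two-grid cycle \tg{} has $\mu=\nu=1$ and an exact solve in line~\ref{l:coarse}. It is the cycle of \cite{MT} with an unperturbed coarse-grid solve.

\begin{algorithm}[ht]
\footnotesize
\caption{$V(\mu,\nu)$-Cycle $\mathcal V_j$ with Two Precisions}
\label{alg}
\begin{algorithmic}[1]
\Require $r$, level $j$.
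\State \textcolor{dn}{$r\leftarrow r$, \ $y\leftarrow0$}\Comment{\textcolor{dn}{Down: Round Input}}\label{l:round}
\State \textcolor{dn}{$\mu$ times: $y\leftarrow y+M_j(r-A_jy)$}\Comment{\textcolor{dn}{Down: Pre-relax}}\label{l:pre}
\If{$j>0$}
\State \textcolor{dn}{$r_c\leftarrow P_j^t(r-A_jy)$}\Comment{\textcolor{dn}{Down: Form and Restrict Residual}}\label{l:restrict}
\State $d_c\leftarrow\mathcal V_{j-1}(r_c)$\Comment{Coarse-Level Solve}\label{l:coarse}
\State \textcolor{up}{$y\leftarrow y+P_jd_c$}\Comment{\textcolor{up}{Up: Interpolate and Correct}}\label{l:correct}
\EndIf
\State \textcolor{up}{$\nu$ times: $y\leftarrow y+N_j(r-A_jy)$}\Comment{\textcolor{up}{Up: Post-relax}}\label{l:post}
\State\Return $y$
\end{algorithmic}
\end{algorithm}

In exact arithmetic, a cycle returns $y=Br$ for some matrix $B$. It propagates errors by $E=I-BA$ and residuals by $R=I-AB$.

For the multilevel theory, fix $\beta>1$, put $\lambda_j=\beta^j$, and use Richardson relaxation, $M_j=N_j=\lambda_j^{-1}I$. Let
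\[
S_j=I-\lambda_j^{-1}A_j,\qquad T_j=A_j^{-1}-P_jA_{j-1}^{-1}P_j^t,\qquad T_0=A_0^{-1}.
\]
Note that $T_jA_jT_j=T_j\succeq0$, so $\|A_j^{1/2}T_j\|=\|T_j\|^{1/2}$. We call the hierarchy \emph{regular} if the following hold with $m$ and $C_a$ independent of $j$ and $L$:
\begin{itemize}
\item[(A1)] $\|A_j\|\le\lambda_j$, and $A_j$ and $P_j$ have at most $m$ nonzeros in each row and column;
\item[(A2)] $\|T_j\|\le C_a\lambda_j^{-1}$;
\item[(A3)] $0\preceq I-P_j^tP_j\preceq C_a\lambda_j^{-1}A_{j-1}$;
\item[(A4)] $H\succeq C_a^{-1}\lambda_LI$ and $\|A^{-1}\|\ge C_a^{-1}$.
\end{itemize}
Condition (A2) is the usual approximation property. Condition (A3) says that the Euclidean norms on adjacent levels nearly agree on smooth vectors. Together they give $\|P_j\|\le1$ and $\|A^{-1}\|\le C_a\sum_j\lambda_j^{-1}$. Hence $\kappa\simeq\hat\kappa\simeq\lambda_L$.

Two families with $\beta=4$ and mesh sizes $h_j\simeq2^{-j}$ serve as examples. In both, the bilinear form is multiplied by a constant so that (A1) holds. Condition (A2) then follows from $H^2$-regularity in the usual way \cite{Hackbusch}, and (A4) is immediate.

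\emph{Linear elements.} Take $-\nabla\cdot(a\nabla u)$ with Dirichlet conditions on a convex polygon or polyhedron, where $a$ is positive and Lipschitz. Use nested quasi-uniform simplicial meshes. Scale the nodal basis so that $\|v\|^2=\int I_j(v^2)$, where $I_j$ is nodal interpolation. For $v$ on level $j-1$, convexity gives $v^2\le I_j(v^2)\le I_{j-1}(v^2)$. Also $\int(I_{j-1}(v^2)-v^2)\le Ch_j^2\|\nabla v\|_{L^2}^2$, so (A3) holds. The \emph{five-point hierarchy} is the case $a=1$ on the uniform right-triangle meshes of the unit square. There $A_j=4^j\hat A_j/8$ and $P_j=\hat P_j/2$, where $\hat A_j$ has the stencil $(4,-1,-1,-1,-1)$ and $\hat P_j$ is linear interpolation of nodal values.

\emph{Periodic splines.} Take $-\nabla\cdot(a\nabla u)+u$ on the $d$-dimensional torus, where $a$ is positive and smooth. Use uniform tensor-product B-splines of a fixed degree $p\ge2$, multiplied by $h_j^{-d/2}$. The Fourier symbol of $P_j^tP_j$ is
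\[
\prod_{i=1}^d\left(\cos^{2p+2}(\xi_i/4)+\sin^{2p+2}(\xi_i/4)\right),\qquad\xi\in[-\pi,\pi]^d.
\]
It lies between $1-C|\xi|^2$ and $1$, which gives (A3).

We end this section with some facts about exact arithmetic. For $j\le k$, define the upward and downward transfers
\[
U_{kj}=(S_k^\nu P_k)\cdots(S_{j+1}^\nu P_{j+1}),\qquad
D_{jk}=(P_{j+1}^tS_{j+1}^\mu)\cdots(P_k^tS_k^\mu).
\]
Put $U_j=U_{Lj}$, $D_j=D_{jL}$, and $P_{kj}=P_k\cdots P_{j+1}$. The matrices $U_{kj}$ and $D_{jk}^t$ increase neither the Euclidean norm nor the energy norm. With $Z_j=\lambda_j^{-1}\sum_{i=0}^{\mu+\nu-1}S_j^i$, the exact cycle on level $j$ is
\[
B_j=Z_j+S_j^\nu P_jB_{j-1}P_j^tS_j^\mu,\qquad B_0=Z_0.
\]
Since $Z_j=(I-S_j^{\mu+\nu})A_j^{-1}$, induction gives
\begin{equation}
B_k=\sum_{j\le k}U_{kj}Z_jD_{jk},\qquad
A_k^{-1}-B_k=\sum_{j\le k}U_{kj}S_j^\nu T_jS_j^\mu D_{jk}.
\label{expand}
\end{equation}
Because $0\preceq S_j\preceq I$, we have for integers $i\ge0$ that
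\begin{equation}
\|A_j^{1/2}S_j^i\|^2\le\frac{\lambda_j}{2i+1},\qquad
\|A_jS_j^i\|\le\frac{\lambda_j}{i+1},\qquad
\|A_j^{-1/2}(I-S_j^i)\|^2\le\frac{i}{\lambda_j}.
\label{smooth}
\end{equation}
Finally, the classical $V$-cycle theorem \cite{BH,Hackbusch,Mc85} states that, under (A1) and (A2),
\begin{equation}
\|I-B_jA_j\|_{A_j}\le\frac{C_a}{C_a+2\mu}\ \text{ if }\nu=\mu,\qquad
\|I-B_jA_j\|_{A_j}^2\le\frac{C_a}{C_a+2\mu}\ \text{ if }\nu=0.
\label{classical}
\end{equation}

\section{Finite Precision Two-Grid Theory}
\label{twogrid}

This section does not use (A1)--(A4). We drop level subscripts, scale $A$ so that $\|A\|=1$, and let $P$ have fewer columns than rows. As in \cite{MT}, the relaxation matrices are arbitrary subject to
\[
\|I-MA\|_A\le1,\qquad\|I-NA\|_A\le1,\qquad\|E\|_A\le\rho_*
\]
for some $\rho_*\in(0,1)$. Put
\[
Q=P(P^tAP)^{-1}P^t,\qquad T=A^{-1}-Q,\qquad\zeta=\|T\|^{1/2}=\|A^{1/2}T\|.
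\]
Then $E=(I-NA)TA(I-MA)$. The matrix $A^{1/2}TA^{1/2}$ is a nonzero orthogonal projection, so $1\le\zeta\le\kappa^{1/2}$. In this section, $c$ and $C$ are positive constants that depend only on $\rho_*$ and on bounds for $\alpha$, $\|M\|$, $\|N\|$, and the condition number of $P$.

\begin{thm}{\bf Two-Grid Product Law.}
\label{thm:tg}
Let $\Theta=\kappa\ed\eu+\zeta(\ed+\eu)$.
\begin{itemize}
\item[(a)] If $\Theta\le c$, then \ir{} with \tg{} has $\rnw\le(1+\rho_*)/2$.
\item[(b)] If $I-AN$ and $I-MA$ are invertible, then $\rnw\ge c'\Theta$. Here $c'>0$ depends on the same quantities as $c$ and on bounds for the norms of the two inverses.
\end{itemize}
\end{thm}

\begin{proof}
Let $X=(I-NA)Q$ and $Y=QA(I-MA)$. The first three steps prove (a), and the last two prove (b).
\begin{itemize}
\item \emph{Errors in one cycle.} By (\ref{quant}) and (\ref{res}), the computed $r_c$ differs from $P^t(I-AM)r$ by at most $C\ed\|P\|\,\|r\|$. We can therefore write $r_c=P^t((I-AM)r+f)$ with $\|f\|\le C\ed\|r\|$. Then $Pd_c=Ye+Qf$.

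The pre-relaxed iterate has norm at most $C\|r\|$ and error at most $C\ed\|r\|$. Lines~\ref{l:correct} and~\ref{l:post} commit errors of at most $C\eu(\|r\|+\|Pd_c\|)$. Since $\|Q\|\le\kappa$, the new \ir{} error is $Ee-Xf-g$, where
\begin{equation}
\|f\|\le C\ed\|Ae\|,\qquad
\|g\|\le C(\ed+\eu)\|Ae\|+C\eu(\|Ye\|+\kappa\|f\|).
\label{tgfg}
\end{equation}

\item \emph{Propagation through later cycles.} We claim that, for $k\ge0$,
\begin{equation}
\|AE^k\|\le\rho_*^k,\quad
\|YE^kX\|\le\kappa\rho_*^k,\quad
\|AE^kX\|\le C\zeta\rho_*^k,\quad
\|YE^k\|\le C\zeta\rho_*^k.
\label{gains}
\end{equation}
The first two follow by passing to the energy norm, in which $Y$ and $XA$ have norm at most $1$.

For the third, write $X=A^{-1}-N-(I-NA)T$. The last two terms, multiplied on the left by $A^{1/2}$, have norm at most $C\zeta$. This settles $k=0$. Also
\[
\|A^{1/2}EA^{-1}\|=\|A^{1/2}(I-NA)T(I-AM)\|\le C\zeta.
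\]
Hence $\|A^{1/2}EX\|\le C\zeta$, which settles $k\ge1$.

The fourth is the transpose of the third, applied to the cycle that pre-relaxes with $N^t$ and post-relaxes with $M^t$. That cycle is the energy adjoint of \tg{} and satisfies the same hypotheses.

\item \emph{Closing the loop.} The errors satisfy
\[
e_k=E^ke_0-\sum_{i<k}E^{k-1-i}(Xf_i+g_i).
\]
Let $\rho=(1+\rho_*)/2$ and $a=\kappa^{1/2}\|e_0\|_A$. Fix $k_0$. Let $\bar p$, $\bar q$, $\bar f$, and $\bar g$ be the maxima over $k\le k_0$ of $\rho^{-k}$ times $\|Ae_k\|$, $\|Ye_k\|$, $\|f_k\|$, and $\|g_k\|$, respectively. From (\ref{tgfg}) and (\ref{gains}):
\begin{align*}
\bar p&\le a+C(\zeta\bar f+\bar g),&\bar f&\le C\ed\bar p,\\
\bar q&\le a+C(\kappa\bar f+\zeta\bar g),&\bar g&\le C(\ed+\eu)\bar p+C\eu(\bar q+\kappa\bar f).
\end{align*}
Eliminating $\bar q$ and $\bar f$ gives $\bar g\le Ca+C\Theta(\bar p+\bar g)$, and then the same bound for $\bar p$. For small $\Theta$, we conclude that $\bar p\le Ca$ for every $k_0$. This proves (a).

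\item \emph{Three ways to force growth.} Allow an error $\delta_1$ in line~\ref{l:round}, an error $\delta_2$ in the final addition, and no others. With $y=B(r+\delta_1)$, the new residual is $r'=r-A(y+\delta_2)$. We use the fact that $\max_\pm\|u\pm v\|\ge\|v\|$.

Taking $\delta_2=0$, we can choose $\delta_1$ so that $\|r'\|\ge\ed\|AB\|\,\|r\|$. Taking $\delta_1=0$, we can choose $\delta_2$ so that $\|Br'\|\ge\eu\|BA\|\,\|Br\|$. Using both, we can make $\|y\|\ge\ed\|B\|\,\|r\|$ and then $\|r'\|\ge\eu\|y\|$. Each choice can be repeated in every cycle, so
\begin{equation}
\rnw\ge\max\{\ed\|AB\|,\ \eu\|BA\|,\ \ed\eu\|B\|\}.
\label{three}
\end{equation}

\item \emph{Sizes of the three factors.} Since $\langle Bv,v\rangle\ge(1-\rho_*)\langle A^{-1}v,v\rangle$, we have $\|B\|\ge(1-\rho_*)\kappa$. Next,
\[
BA=MA+NATA(I-MA)+QA(I-MA),\qquad TAQ=0.
\]
Thus $\|TA\,BAe\|\le\|TA\|(\|M\|+\|N\|)\|e\|_A$. Since $\|BAe\|_A\ge(1-\rho_*)\|e\|_A$, it follows that
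\[
\zeta=\sup_{v\ne0}\|TAv\|/\|v\|_A\le C\|TA\|.
\]
Finally, $\|ATA\|\le1$ and
\[
I-AB=(I-AN)(AT-ATAM),\qquad I-BA=(TA-NATA)(I-MA).
\]
Both $\|AB\|$ and $\|BA\|$ are at least $1-\rho_*$. Each is therefore at least a constant times $\|AT\|=\|TA\|$, and hence at least a constant times $\zeta$. Now (\ref{three}) gives (b).\qedhere
\end{itemize}
\end{proof}

\begin{rem}
Setting $\ed=\eu$ and using $\zeta\le\kappa^{1/2}$ recovers the convergence condition of \cite{MT}. Under (A2), $\zeta$ is bounded, so either leg can run in a fixed precision. Without regularity this can fail. For pairwise aggregation of the one-dimensional Laplacian, the range of $P$ misses a fixed fraction of the energy of the lowest eigenvector. Then $\zeta\simeq\kappa^{1/2}$, and under the hypothesis of (b) each leg needs $\frac12\log_2\kappa-O(1)$ bits in the normwise model.
\end{rem}

\section{Lower Bounds for Symmetric Cycles}
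\label{lower}

The product term is also present under componentwise rounding. The next theorem allows any matrix, any relaxation, and any number of levels greater than one.

\begin{thm}{\bf Necessity of the Product Condition.}
\label{thm:lower}
If $B$ is symmetric and $\|E\|_A\le\rho_*<1$, then
\[
\rcw\ge(1-\rho_*)\,\hat\kappa\,\ed\eu.
\]
\end{thm}

\begin{proof}
Since $B\succeq(1-\rho_*)A^{-1}$, there is a real $\phi\ne0$ with $BH\phi=\Lambda\phi$ and $\Lambda\ge(1-\rho_*)\hat\kappa$. Among the vectors $z$ with $|z|=|\phi|$, choose one that maximizes $z^tAz$. Changing the sign of $z_i$ cannot increase this form, so $z_i\sum_{l\ne i}a_{il}z_l\ge0$. Hence $|Az|\ge H|\phi|$.

Again allow errors only in line~\ref{l:round} and in the final addition. With $y=B(r+\delta_1)$, take
\[
(\delta_1)_i=\pm\ed|r_i|\operatorname{sign}\phi_i,\qquad
(\delta_2)_i=\pm\eu|y_i|\operatorname{sign}(Az)_i,
\]
with one overall sign for each vector. Choose the first sign so that
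\[
|\langle H\phi,y\rangle|=\Lambda|\langle\phi,r+\delta_1\rangle|\ge\Lambda\ed\langle|\phi|,|r|\rangle.
\]
Choose the second so that $r'=r-A(y+\delta_2)$ satisfies $|\langle z,r'\rangle|\ge\eu\langle|Az|,|y|\rangle$. Then
\[
\langle|\phi|,|r'|\rangle\ge|\langle z,r'\rangle|\ge\eu|\langle H\phi,y\rangle|\ge\Lambda\ed\eu\langle|\phi|,|r|\rangle.
\]
Start with $r=\phi$ and repeat this in every cycle.
\end{proof}

A symmetric cycle uses $A$ on both legs. One fixed perturbation of $A$ can therefore supply both factors of the product.

\begin{thm}{\bf Matrix Quantization.}
\label{thm:matrix}
Let the hierarchy be regular and let $\nu=\mu\ge1$. There are $c_\mu,C_\mu>0$, independent of $L$, with the following property. Suppose that $C_\mu\kappa^{-1/2}\le\varepsilon\le c_\mu$, and let $\Delta_0$ be symmetric with $\|\Delta_0\|\le\varepsilon\lambda_L$. Then there is a diagonal matrix $\Sigma$ of signs such that replacing the finest-level matrix inside the cycle by
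\[
\tilde A=A+\Delta_0+\varepsilon\Sigma H
\]
gives an \ir{} error propagation matrix with spectral radius greater than $1$. All arithmetic here is exact.
\end{thm}

\begin{proof}
Constants in this proof may depend on $\mu$. Write $\lambda=\lambda_L$, $S=S_L$, $P=P_L$, $\Delta=\tilde A-A$, and $\tilde S=S-\Delta/\lambda$. The perturbed cycle is
\[
\tilde B=\lambda^{-1}(I+\tilde S)\sum_{i<\mu}\tilde S^{2i}+\tilde S^\mu PB_{L-1}P^t\tilde S^\mu.
\]
Since $\|\Delta\|\le2\varepsilon\lambda$, the first term is positive semidefinite for small $\varepsilon$.

Let $Q=PA_{L-1}^{-1}P^t$. Choose $w$ in the range of $P$ with $\|w\|_A=1$ and $\|w\|^2=\|Q\|$. Then $Q\succeq ww^t$. The hypothesis on $\varepsilon$ makes $\lambda$ large, so (A2) and (A4) give $\|w\|\ge c$. By (\ref{classical}), $PB_{L-1}P^t\succeq cQ$. The largest eigenvalue of $\tilde BA$ is therefore at least $c\|\tilde S^\mu w\|_A^2$.

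Put $G=\sum_{i<\mu}S^i$ and $\tilde G=\sum_{i<\mu}\tilde S^i$. Then
\[
\tilde S^\mu w=w-\lambda^{-1}\tilde G(Aw+\Delta w).
\]
We have $\|\tilde G-G\|\le C\varepsilon$, $\|Aw\|\le\lambda^{1/2}$, and $\|Gv\|_A\ge\|v\|_A$ for all $v$. Hence
\[
\|\tilde S^\mu w\|_A\ge\lambda^{-1}\|\Delta w\|_A-C\varepsilon^2\lambda^{1/2}\|w\|-C.
\]
The average of $\|\Delta w\|_A^2$ over all $\Sigma$ is at least $\varepsilon^2\sum_ia_{ii}^3w_i^2\ge c\varepsilon^2\lambda^3\|w\|^2$, by (A4). For some $\Sigma$ and small $\varepsilon$, we thus obtain $\|\tilde S^\mu w\|_A\ge c\varepsilon\lambda^{1/2}-C$. If $C_\mu$ is large enough, then $\tilde BA$ has an eigenvalue greater than $2$.
\end{proof}

\begin{rem}
This divergence occurs with round-to-nearest. Let $u$ be the unit roundoff of a binary format, and multiply the five-point matrices by $(1+u)/2$. Every nonzero entry of $A$ is now midway between two floating-point numbers. For small $\eta>0$, rounding $A+\eta\Sigma$ gives a matrix $\tilde A$ of the above form, with $\varepsilon=u/(1+u)$ and with $\Delta_0$ independent of $\Sigma$ and $\eta$. If $\varepsilon$ is in the stated range, then continuity of the spectral radius shows that \ir{} for $A+\eta\Sigma$ diverges for a suitable $\Sigma$ and all small $\eta$.
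\end{rem}

\section{Finite Precision $V$-Cycle Theory}
\label{vtheory}

The hierarchy is regular throughout this section. The precisions enter through
\[
\tau_\theta=\sum_{j=0}^L\left(\lambda_j^\theta\ed_j+\lambda_j^{1-\theta}\eu_j\right),\qquad0\le\theta<1.
\]
The energy-norm theory corresponds to $\theta=\frac12$. The constants $c$ and $C$ may depend on the constants in the hypotheses and on a fixed exponent $\theta_0$ or $\theta$. They do not depend on $L$, $\mu$, or the precisions. The constants $c_\mu$ and $C_\mu$ may also depend on $\mu$.

\begin{thm}{\bf Product Law for Symmetric $V$-Cycles.}
\label{thm:sym}
For each $\theta_0\in(0,\frac12]$ there is a $\mu_0$, independent of $L$, such that the following holds for $\nu=\mu\ge\mu_0$. If $\tau_\theta\le c_\mu$ for some $\theta\in[\theta_0,1-\theta_0]$, then $\rcw\le\rnw\le\frac12$. In particular, if each leg uses one precision on all levels, then, for suitable constants,
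\begin{align*}
\kappa\ed\eu+\kappa^{\theta_0}(\ed+\eu)\le c_\mu&\quad\Longrightarrow\quad\rcw\le\tfrac12,\\
\kappa\ed\eu\ge C&\quad\Longrightarrow\quad\rcw>1.
\end{align*}
\end{thm}

To reach $\theta=0$ we need more smoothness. We call a regular hierarchy \emph{smooth} if, for some $C_s$ independent of $L$ and all vectors $v$ and $z_j$ on level $j$,
\begin{itemize}
\item[(S1)] $\|T_jv\|_{A_j}\le C_s\lambda_j^{-1}\|v\|_{A_j}$;
\item[(S2)] $\|AP_{Lj}v\|\le C_s\|A_jv\|$;
\item[(S3)] $\|A\sum_jP_{Lj}z_j\|^2\le C_s\sum_j\lambda_j\|z_j\|_{A_j}^2$.
\end{itemize}
Lemma~\ref{lem:spline} below shows that the periodic spline hierarchies are smooth.

\begin{thm}{\bf Cycles without Post-relaxation.}
\label{thm:one}
Let $\nu=0$. In each of the following cases there are $\rho<1$ and $c_\mu>0$, independent of $L$, such that $\tau_\theta\le c_\mu$ implies $\rcw\le\rho$.
\begin{itemize}
\item[(a)] The hierarchy is smooth, $\theta=0$, and $\mu\ge2C_s^3$. In this case every cycle multiplies the Euclidean norm of the residual by at most $\frac34$.
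\item[(b)] The hierarchy is the five-point one, $\theta\in(0,\frac13]$ is arbitrary, and $\mu\ge\mu_0(\theta)$.
\item[(c)] The hierarchy is smooth or is the five-point one, $\mu\ge1$ is arbitrary, and $\theta$ is a suitable number less than $\frac12$ that does not depend on $L$.
\end{itemize}
\end{thm}

We first collect the rounding errors on each level. From now on, $\nu\in\{0,\mu\}$. Let $r_j$ be the computed input to $\mathcal V_j$ and $y_j$ its computed output, with $r_L=r$. Then
\begin{equation}
r_{j-1}=P_j^tS_j^\mu r_j+f_{j-1},\qquad y_j=Z_jr_j+S_j^\nu P_jy_{j-1}+g_j,
\label{local}
\end{equation}
where terms with index $-1$ are absent and
\begin{equation}
\|f_{j-1}\|\le C_\mu\ed_j\|r_j\|,\qquad
\|g_j\|\le C_\mu\left((\ed_j+\eu_j)\lambda_j^{-1}\|r_j\|+\eu_j\|y_{j-1}\|\right).
\label{localbound}
\end{equation}
Indeed, the iterates in line~\ref{l:pre} have norm at most $C_\mu\lambda_j^{-1}\|r_j\|$. Those in lines~\ref{l:correct} and~\ref{l:post} have norm at most $C_\mu(\lambda_j^{-1}\|r_j\|+\|y_{j-1}\|)$. By (\ref{quant}) and (\ref{res}), each update commits an error of at most a constant times its roundoff times this size. Later sweeps multiply that error by $S_j$. Line~\ref{l:restrict} multiplies the pre-relaxation error by $P_j^tA_j$ and adds errors of size $C_\mu\ed_j\|r_j\|$.

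Call a family of norms, one on each level, \emph{compatible} if $S_j$, $P_j$, and $P_j^t$ have norm at most $1$ and (\ref{localbound}) holds. The Euclidean norms are compatible in both rounding models. In the next two lemmas, $\|\cdot\|$ denotes any compatible family.

\begin{lem}{\bf Perturbation Estimate.}
\label{lem:pert}
Let $0\le\theta<1$. Suppose that a norm $\tn{\cdot}$ on level $L$ satisfies, for all $j$,
\begin{equation}
\|D_jr\|\le K\lambda_j^\theta\tn{r},\qquad
\tn{AU_jg}\le K\lambda_j^{1-\theta}\|g\|,\qquad
\tn{AU_jB_jf}\le K\|f\|.
\label{N}
\end{equation}
If $\tau_\theta\le c_\mu$, then $\tn{A(y_L-Br)}\le C_\mu\tau_\theta\tn{r}$, where the constants also depend on $K$. For $\theta>0$, the third bound in (\ref{N}) follows from the second, with a larger $K$. All constants are uniform for $\theta\in[\theta_0,1-\theta_0]$.
\end{lem}

\begin{proof}
Let $\tn{r}=1$, $\bar f=\sum_j\|f_j\|$, and $\bar g=\sum_j\lambda_j^{1-\theta}\|g_j\|$. Recall that $\lambda_j\ge1$.
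\begin{itemize}
\item \emph{Downward leg.} From (\ref{local}), $r_j=D_jr+\sum_{k\ge j}D_{jk}f_k$, so $\|r_j\|\le K\lambda_j^\theta+\bar f$. From (\ref{localbound}), $\bar f\le C_\mu\tau_\theta(K+\bar f)$. For small $\tau_\theta$, this gives $\bar f\le C_\mu\tau_\theta$ and $\|r_j\|\le C_\mu\lambda_j^\theta$.

\item \emph{Upward leg.} From (\ref{local}), $y_j=\sum_{k\le j}U_{jk}(Z_kr_k+g_k)$. Since $\|Z_k\|\le2\mu/\lambda_k$ and $\theta<1$, we have $\|y_j\|\le C_\mu+\bar g$. From (\ref{localbound}), $\bar g\le C_\mu\tau_\theta(1+\bar g)$, so $\bar g\le C_\mu\tau_\theta$.

\item \emph{Accumulated error.} From (\ref{local}):
\[
y_j-B_jr_j=S_j^\nu P_j\left(y_{j-1}-B_{j-1}r_{j-1}+B_{j-1}f_{j-1}\right)+g_j.
\]
Hence $y_L-Br=\sum_{j<L}U_jB_jf_j+\sum_{j\le L}U_jg_j$, and (\ref{N}) gives $\tn{A(y_L-Br)}\le K(\bar f+\bar g)$.
\end{itemize}
For $\theta>0$, (\ref{expand}) gives $U_jB_j=\sum_{k\le j}U_kZ_kD_{kj}$. The second bound in (\ref{N}) then yields $\tn{AU_jB_jf}\le2\mu K\sum_k\lambda_k^{-\theta}\|f\|$. The exponent $\theta$ enters the constants only through $\sum_k\lambda_k^{-\theta}$ and $\sum_k\lambda_k^{\theta-1}$.
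\end{proof}

The new residual is $Rr-A(y_L-Br)$. It remains to find a norm that satisfies (\ref{N}) and in which $R$ contracts. We build one from the residuals that the downward leg produces.

\begin{lem}{\bf A Contracting Norm.}
\label{lem:norm}
Let $0<\theta<1$, $\gamma>0$, and $\omega_{kj}=\lambda_k^\theta\lambda_j^{1-\theta}\beta^{-\gamma|k-j|}$. Suppose that there are $C_t,K_0,\sigma>0$ such that, for all $j$ and $k$,
\begin{equation}
\|T_j\|\le C_t\lambda_j^{-1},\qquad
\|D_kAU_j\|\le K_0\,\omega_{kj},\qquad
\|S_k^\mu D_kAU_jS_j^\nu\|\le\sigma\,\omega_{kj}.
\label{coupling}
\end{equation}
Then the norm
\[
\tn{r}=\max_k\lambda_k^{-\theta}\left(\|S_k^\mu D_kr\|+\frac{\sigma}{K_0}\|D_kr\|\right)
\]
satisfies the first two bounds in (\ref{N}) with $K=\max\{K_0/\sigma,K_0+\sigma\}$. Moreover,
\[
\tn{Rr}\le2\sigma C_t\,\frac{1+\beta^{-\gamma}}{1-\beta^{-\gamma}}\,\tn{r}.
\]
\end{lem}

\begin{proof}
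This is a norm because $D_L=I$. The two bounds in (\ref{N}) follow directly from its definition and (\ref{coupling}). By (\ref{expand}), $Rr=\sum_jAU_jS_j^\nu z_j$, where $z_j=T_jS_j^\mu D_jr$ satisfies $\|z_j\|\le C_t\lambda_j^{\theta-1}\tn{r}$. Each of $\|S_k^\mu D_kRr\|$ and $(\sigma/K_0)\|D_kRr\|$ is thus at most $\sigma C_t\lambda_k^\theta\sum_j\beta^{-\gamma|k-j|}\tn{r}$.
\end{proof}

The next lemma, in Euclidean norms, supplies (\ref{coupling}).

\begin{lem}{\bf Coupling between Levels.}
\label{lem:couple}
For every integer $i\ge0$,
\begin{equation}
\|A_jS_j^iP_jA_{j-1}^{-1}\|\le1+2\left(\frac{C_a}{2i+1}\right)^{1/2}.
\label{growth}
\end{equation}
If $j\le k$, $v$ is a vector on level $j$, and $v_l=U_{lj}v$, then
\begin{equation}
\|S_k^iD_kAU_jv\|\le\|A_kv_k\|+C\left(\frac{\mu+\nu}{2i+1}\right)^{1/2}\sum_{l=k}^{L-1}\beta^{-(l-k)/2}\|A_lv_l\|.
\label{telescope}
\end{equation}
\end{lem}

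\begin{proof}
We have
\[
A_jP_jA_{j-1}^{-1}=P_j-A_jT_jP_j+A_jP_jA_{j-1}^{-1}(I-P_j^tP_j).
\]
After multiplication on the left by $A_j^{-1/2}$, each of the last two terms has norm at most $(C_a/\lambda_j)^{1/2}$. For the first of them, this follows from (A2). For the second, the norm equals $\|A_{j-1}^{-1/2}(I-P_j^tP_j)\|$, and (A3) applies. Multiplying the identity by $S_j^i$ and using (\ref{smooth}) gives (\ref{growth}).

For $l>k$, the Galerkin condition gives
\[
D_{kl}A_lv_l-D_{k,l-1}A_{l-1}v_{l-1}=-D_{k,l-1}P_l^t(I-S_l^{\mu+\nu})A_lP_lv_{l-1}.
\]
The transfers do not increase energy, so $\|A_k^{-1/2}D_{k,l-1}P_l^tA_l^{1/2}\|\le1$. By (\ref{smooth}), and by (\ref{growth}) with no sweeps, $S_k^i$ times the right-hand side has norm at most
\[
C\left(\frac{\lambda_k}{2i+1}\right)^{1/2}\left(\frac{\mu+\nu}{\lambda_l}\right)^{1/2}\|A_{l-1}v_{l-1}\|.
\]
Summing over $l=k+1,\dots,L$ gives (\ref{telescope}).
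\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $\gamma=\theta_0/2\le\frac14$. Take $\mu$ so large that the right-hand side of (\ref{growth}) with $i=\mu$ is at most $\beta^\gamma$. Then $\|A_lv_l\|\le\beta^{\gamma(l-j)}\|A_jv\|$. For $k\ge j$, (\ref{telescope}) and (\ref{smooth}) give
\[
\|D_kAU_j\|\le C\mu^{1/2}\beta^{\gamma(k-j)}\lambda_j,\qquad
\|S_k^\mu D_kAU_jS_j^\mu\|\le C\mu^{-1}\beta^{\gamma(k-j)}\lambda_j.
\]
Since $D_k=U_k^t$, transposition gives the same bounds for $k<j$, with $j$ and $k$ exchanged on the right. For $\theta\in[\theta_0,1-\theta_0]$, we have
\[
\beta^{\gamma|k-j|}\lambda_{\min\{j,k\}}\le\omega_{kj}.
\]
Thus (\ref{coupling}) holds with $C_t=C_a$, $K_0=C\mu^{1/2}$, and $\sigma=C/\mu$. For large $\mu$, Lemma~\ref{lem:norm} gives $\tn{Rr}\le\frac14\tn{r}$. For small $\tau_\theta$, Lemma~\ref{lem:pert} shows that rounding adds at most $\frac14\tn{r}$. Hence $\rnw\le\frac12$.

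If the precisions do not depend on the level, then $\tau_\theta\le C(\kappa^\theta\ed+\kappa^{1-\theta}\eu)$. If the two terms are equal for some $\theta\in[\theta_0,1-\theta_0]$, choose that $\theta$. Otherwise, choose the endpoint that minimizes the larger term. In either case,
\[
\tau_\theta\le C\left((\kappa\ed\eu)^{1/2}+\kappa^{\theta_0}(\ed+\eu)\right).
\]
This proves the first implication. The second follows from Theorem~\ref{thm:lower}, (\ref{classical}), and $\hat\kappa\simeq\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Here $U_j=P_{Lj}$. In each case we find a norm that satisfies (\ref{N}) and in which $R$ contracts, with constants independent of $L$. Lemma~\ref{lem:pert} then completes the proof.
\begin{itemize}
\item \emph{Case (a).} Take $\tn{\cdot}=\|\cdot\|$. For $f$ on level $k$, put $s_j=D_{jk}f$. We use the inequality $2\mu x(1-x)^{2\mu}\le1-(1-x)^{2\mu}$ on $[0,1]$ and the bound $\|s_{j-1}\|\le\|S_j^\mu s_j\|$. From (\ref{expand}), (S3), and (S1):
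\begin{align*}
\|AP_{Lk}(A_k^{-1}-B_k)f\|^2
&\le C_s^3\sum_{j\le k}\lambda_j^{-1}\|S_j^\mu s_j\|_{A_j}^2\\
&\le\frac{C_s^3}{2\mu}\sum_{j\le k}\left(\|s_j\|^2-\|S_j^\mu s_j\|^2\right)\le\tfrac14\|f\|^2.
\end{align*}
For $k=L$, this says that $\|R\|\le\frac12$. Together with (S2), it gives the third bound in (\ref{N}). The second bound follows from (S2), and the first from $\|D_j\|\le1$.

\item \emph{Case (b): the norms.} On level $j$, let $\|v\|_q=2^{j(1-2/q)}\|v\|_{\ell^q}$. The matrix $\hat P_j$ is nonnegative, with row sums at most $1$ and column sums at most $4$. Hence $P_j$ and $P_j^t$ have norm at most $1$ for $q=1$ and $q=\infty$. The same is true of $S_j$ and $\lambda_j^{-1}|A_j|$. By the Riesz--Thorin theorem, these bounds hold for all $q$. The argument for (\ref{localbound}) therefore applies in the componentwise model, and these norms are compatible.

We also need
\begin{equation}
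\|T_j\|_q\le C_q\lambda_j^{-1},\qquad1<q<\infty.
\label{Tq}
\end{equation}
Since $T_j$ is symmetric, it suffices to take $q\ge2$. A local dual basis represents any load vector $f$ by a function $\tilde f$ with $\|\tilde f\|_{L^q}\le Ch_j^{2/q-2}\|f\|_{\ell^q}$. The solution $u$ of the Poisson problem on the square satisfies $\|u\|_{W^{2,q}}\le C_q\|\tilde f\|_{L^q}$, by odd reflection. Rannacher and Scott \cite{RS} proved that, on quasi-uniform meshes of a convex polygon, the Ritz projections $u_j$ satisfy
\[
\|u-u_j\|_{L^q}\le C_qh_j^2\|u\|_{W^{2,q}},\qquad2\le q<\infty.
\]
The nodal values of $u_j-u_{j-1}$ form the vector $\lambda_jT_jf/8$. Their $\ell^q$ norm is thus at most $C_q\|f\|_{\ell^q}$, which proves (\ref{Tq}).

\item \emph{Case (b): the coupling.} Let $\hat P_{kj}=\hat P_k\cdots\hat P_{j+1}$. The Laplacian of a nodal basis function is a measure on mesh edges with bounded total variation. The absolute column sums of $\hat A_k\hat P_{kj}$ are therefore at most $C$. Its absolute row sums are at most $C2^{j-k}$, because a row takes four level-$k$ differences of a level-$j$ function. Rescaling and interpolating give
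\begin{equation}
\|A_kP_{kj}\|_1\le C\lambda_j,\quad
\|A_kP_{kj}\|_\infty\le C(\lambda_k\lambda_j)^{1/2},\quad
\|A_kP_{kj}\|_2\le C\lambda_k^{1/4}\lambda_j^{3/4}.
\label{kinks}
\end{equation}
Let $G_{kj}=S_k^\mu D_kAU_j$. The first bound in (\ref{kinks}) gives $\|G_{kj}\|_1\le C\lambda_j$ for all $j$ and $k$. The third, with (\ref{telescope}), gives $\|G_{kj}\|_2\le C\lambda_k^{1/4}\lambda_j^{3/4}$ for $k\ge j$. Energy estimates and (\ref{smooth}) give $\|G_{kj}\|_2\le(\lambda_k\lambda_j/\mu)^{1/2}$ for all $j$ and $k$.

For $k\ge j$, take the geometric mean of the last two bounds with weights $\frac56$ and $\frac16$. For $k<j$, use the last bound alone. The result is
\[
\|G_{kj}\|_2\le C\mu^{-1/12}\lambda_k^{1/3}\lambda_j^{2/3}\beta^{-|k-j|/24}.
\]
Now let $1/q=1-3\theta/2$, so that $1<q\le2$. Riesz--Thorin interpolation between the exponents $1$ and $2$, with weight $3\theta$ on the latter, gives
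\[
\|G_{kj}\|_q\le C\mu^{-\theta/4}\lambda_k^\theta\lambda_j^{1-\theta}\beta^{-\theta|k-j|/8}.
\]
The same argument without $S_k^\mu$ bounds $\|D_kAU_j\|_q$, with $C_\mu$ in place of $C\mu^{-\theta/4}$. Thus (\ref{coupling}) holds with $\gamma=\theta/8$ and $\sigma=C\mu^{-\theta/4}$. For large $\mu$, Lemma~\ref{lem:norm} provides the required norm.

\item \emph{Case (c): an inverse estimate.} We first show that
\begin{equation}
\|A^sP_{Lj}\|\le C\lambda_j^s\quad(0\le s\le\tfrac23),\qquad
\|A^sD_j^t\|\le\lambda_j^s\quad(0\le s\le\tfrac12).
\label{inverse}
\end{equation}
Since $\|A^sv\|$ is log-convex in $s$, only the endpoints matter. All are clear except $s=\frac23$ in the first bound. For a smooth hierarchy, (S2) gives that bound even for $s=1$.

For the five-point hierarchy, let $W_l$ be the Euclidean projection onto the range of $P_{Ll}$, with $W_{-1}=0$. Summing (A2) over the levels $l,\dots,L$ gives $\|(I-W_{l-1})w\|\le C\lambda_l^{-1/2}\|w\|_A$. Write $(W_l-W_{l-1})w=P_{Ll}w_l$. Interpolation with the bound $\|W_l-W_{l-1}\|\le1$, and the equivalence $\|P_{Ll}w_l\|\simeq\|w_l\|$, give $\|w_l\|\le C\lambda_l^{-1/3}\|A^{1/3}w\|$. By (\ref{kinks}) for $l\ge j$ and the Cauchy--Schwarz inequality for $l<j$,
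\[
\|P_{Ll}^tAP_{Lj}\|\le C\lambda_l^{1/3}\lambda_j^{2/3}\beta^{-|l-j|/12}.
\]
Summing over $l$ gives $|\langle AP_{Lj}v,w\rangle|\le C\lambda_j^{2/3}\|v\|\,\|A^{1/3}w\|$. This proves (\ref{inverse}).

\item \emph{Case (c): contraction.} Let $X_j=\lambda_j^{-3/5}A^{3/5}P_{Lj}$ and $Y_j=\lambda_j^{-2/5}A^{2/5}D_j^t$. In the products $X_j^tX_k$ and $Y_j^tY_k$, move a factor $A^{1/15}$ to the coarser of the two levels. Then (\ref{inverse}) gives
\[
\|X_j^tX_k\|+\|Y_j^tY_k\|\le C\beta^{-|j-k|/15}.
\]
The block rows $[X_0,\dots,X_L]$ and $[Y_0,\dots,Y_L]$ therefore have norm at most $C$. By (\ref{expand}) and (A2),
\[
\|A^{-2/5}RA^{2/5}\|=\Big\|\sum_jX_j(\lambda_jT_jS_j^\mu)Y_j^t\Big\|\le C.
\]
By (\ref{classical}), $\|A^{-1/2}RA^{1/2}\|^2=\|E\|_A^2\le C_a/(C_a+2)$. The function $\theta\mapsto\|A^{-\theta}RA^\theta\|$ is log-convex, by the three-lines theorem. It is thus uniformly less than $1$ at some fixed $\theta\in(\frac25,\frac12)$. Take $\tn{r}=\|A^{-\theta}r\|$. The first two bounds in (\ref{N}) follow from (\ref{inverse}).\qedhere
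\end{itemize}
\end{proof}

\begin{lem}{\bf Splines.}
\label{lem:spline}
The periodic spline hierarchies of Section~\ref{cycles} are smooth.
\end{lem}

\begin{proof}
We use elliptic regularity and the standard direct and inverse estimates for splines of degree $p\ge2$. The inverse estimates hold in $H^s$ for $s<p+\frac12$; see, e.g., \cite{Oswald}.

Given a load vector $f$ on level $j$, let $\tilde f$ be the spline whose inner products with the basis are the entries of $f$. The mass matrix is uniformly well conditioned, and it commutes with the $H^1$ Gram matrix because both are circulant. Hence $\|\tilde f\|_{L^2}\le C\|f\|$ and $\|\tilde f\|_{H^1}\le C\|f\|_{A_j}$. Let $u$ solve the differential equation with data $\tilde f$, and let $u_j$ be its Ritz projection on level $j$.

The vector $T_jf$ represents $u_j-u_{j-1}$, whose $H^1$ norm is at most $Ch_j^2\|u\|_{H^3}\le Ch_j^2\|f\|_{A_j}$. This is (S1).

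Integration by parts gives $\|Av\|\le C\|v\|_{H^2}$ for every spline $v$ on level $L$. Comparing $u_j$ with a quasi-interpolant of $u$ and using an inverse estimate gives $\|u_j\|_{H^2}\le C\|u\|_{H^2}\le C\|f\|$. These two bounds give (S2).

Finally, define the Sobolev inner products by Fourier series. For splines $z_j$ and $z_k$ on levels $j\le k$,
\[
|(z_j,z_k)_{H^2}|\le\|z_j\|_{H^{9/4}}\|z_k\|_{H^{7/4}}
\le C2^{-(k-j)/4}\,h_j^{-1}\|z_j\|_{H^1}\,h_k^{-1}\|z_k\|_{H^1}.
\]
Summing over $j$ and $k$ gives (S3).
\end{proof}

\begin{rem}
In Theorem~\ref{thm:one}(a), we may take $\ed_j=c\,2^{j-L}$ and $\eu_j=c/\kappa$ for a small fixed $c$. Every operation of the cycle that involves a system matrix then uses a fixed number of significand bits on the finest grid, and one more on each coarser grid. This schedule is called regressive precision in \cite{Bauer}. Only line~\ref{l:correct} needs $\log_2\kappa+O(1)$ bits on the finest grid, and the theory in \cite{MBT} already requires that many for the \ir{} residual.
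\end{rem}

\begin{rem}
\label{rem:energy}
These results cannot be obtained from contraction in energy. An error $\ed\Sigma r$ in line~\ref{l:round}, where $\Sigma$ is a diagonal matrix of signs, changes $E$ by $-\ed B\Sigma A$. We have $\|B\Sigma A\|_A\ge(1-\|E\|_A)\|\Sigma\|_A$, and averaging over signs shows that $\|\Sigma\|_A\ge\hat\kappa^{1/2}$ for some $\Sigma$. The energy error can therefore grow in a single cycle when $\kappa^{1/2}\ed$ is large. The norms used above are equivalent to the energy error up to powers of $\kappa$, so this transient costs at most $O(\log\kappa)$ additional cycles.
\end{rem}

\section{Conclusion}
\label{conclusion}

The condition $\kappa^{1/2}\varepsilon\ll1$ of \cite{MBT,MT} is sharp for symmetric cycles on regular hierarchies when a single precision is used. In the settings analyzed here, however, it constrains only the sum of the bits on the two legs, and the bits can be moved from one leg to the other. This separates two cycles that the energy-norm theory treats alike. For the five-point and periodic spline hierarchies, the $V(1,1)$-cycle needs $\frac12\log_2\kappa-O(1)$ bits per matrix entry in the worst case, while the $V(1,0)$-cycle with accurate interpolation needs a strictly smaller multiple of $\log_2\kappa$. With enough pre-relaxation sweeps, that multiple becomes arbitrarily small for the five-point hierarchy and zero for splines.

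Two questions remain open. We have not determined how far the bits can be moved in a multilevel cycle with only one or two sweeps. Also, because of the transient in Remark~\ref{rem:energy}, our results do not show that full multigrid with unequal precisions reaches discretization accuracy with a fixed number of cycles per level.

\end{document}
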